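# Optimal Efficiency of the Equi-Energy Sampler for the Ising Model Below the Critical Temperature

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how efficient the equi-energy (EE) sampler can be made by tuning. The target is the Ising model on the $L\times L$ torus at a fixed temperature below the critical one, and the local moves are single-spin Metropolis updates. Efficiency is measured by the integrated correlation time $\tau$ of the magnetization, defined through the asymptotic variance. We prove that the smallest $\tau$ over all numbers of chains, temperature ladders, energy ladders and jump probabilities is $\exp(L^{2/3+o(1)})$. With untruncated energies and the temperature spacing $O(1/L)$ customary in parallel tempering, $\tau$ is at least exponential in $L$, as it is for the Metropolis algorithm. The obstruction is the equal weight that the sampler gives to its whole past. If recent samples are weighted more heavily, a suitable tuning makes $\tau$ polynomial in $L$.

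**Key words and phrases:** Asymptotic variance; equi-energy sampler; Ising model; Monte Carlo methods; optimal scaling; temperature ladder.

## 1 Introduction

A Boltzmann distribution

$$\mu_\beta(x)=\exp(-\beta h(x))/Z(\beta),$$

with energy $h$ and inverse temperature $\beta$, often splits into well separated modes when $\beta$ is large. Local algorithms then estimate the weights of the modes poorly. The standard example is the Ising model on an $L\times L$ torus below its critical temperature, where the Metropolis algorithm needs a time exponential in $L$ to pass between the two phases (Thomas, 1989).

The equi-energy (EE) sampler of Kou, Zhou, and Wong (2006) is a general method for such problems. It uses inverse temperatures $\beta_0>\dots>\beta_K$ and energy levels $H_0<\dots<H_{K+1}=\infty$, which define the energy rings $D_j=\{H_j\le h<H_{j+1}\}$. Chain $X^i$ targets $\pi_i\propto\exp(-\beta_i\max(h,H_i))$. The chain $X^K$ makes only local moves. Every other chain makes a local move with probability $1-p$ and attempts a jump with probability $p$. To jump from $x$, chain $X^i$ draws $y$ uniformly from those past samples of $X^{i+1}$ that lie in the ring of $x$. It accepts $y$ with probability

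$$\min\Big(1,\frac{\pi_i(y)\pi_{i+1}(x)}{\pi_i(x)\pi_{i+1}(y)}\Big).$$

Hua and Kou (2011) proved that the sampler converges on countable state spaces. They then ran it on the Ising model with untruncated targets $\pi_i=\mu_{\beta_i}$, at the critical temperature and on a ladder extending below it. They noted that the best temperatures for the EE sampler should differ from those for parallel tempering, and they attributed its good performance to its access to all past states. This raises two questions. How efficient is the sampler on their model when all its parameters are chosen optimally? And is the full memory an advantage?

We answer both below the critical temperature. The best possible correlation time of the magnetization is $\exp(L^{2/3+o(1)})$. The exponent comes from two competing costs. Noise created in the $i$th chain reaches the target chain with its variance multiplied by about $4^i$. A gap $\Delta$ between adjacent inverse temperatures costs a factor $\exp(cL^2\Delta^2)$. A ladder that reaches the critical point needs about $1/\Delta$ chains, so the costs balance at $\Delta=L^{-2/3}$.

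The closest earlier work concerns fixed targets. Atchadé (2010) and Fort, Moulines, Priouret, and Vandekerkhove (2014) studied the extra variance caused by resampling with two chains. Bercu, Del Moral, and Doucet (2012) found the amplification factors $\binom{2i}{i}$ for any number of chains. Our Lemma 3.2 is a version of their theorem that allows rings and weights. Pillai and Smith (2013) gave finite-sample bounds. Schmidler and Woodard (2011) and Ebbers and Löwe (2019) proved slow convergence on targets, such as the mean-field Potts model, on which tempering also fails. For parallel tempering on product targets in dimension $d$, the optimal spacing has order $d^{-1/2}$ (Atchadé, Roberts, and Rosenthal, 2011), which corresponds to $1/L$ here. We know of no earlier result that optimizes the EE sampler over its parameters as the system grows.

Our upper bound must control the local moves at all temperatures up to the critical one. Results on relaxation within a phase, such as Ganguly and Gheissari (2026), concern a fixed temperature, and we do not use them. We show instead that a set in which the local moves are trapped cannot have much lower energy than equilibrium, so it cannot lose much weight when the system is heated.

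Section 2 fixes the setting, Section 3 proves the main theorem, and Section 4 treats a sampler with fading memory.

## 2 Notation and assumptions

Let $L$ be even and let $\mathcal X=\{-1,1\}^{(\mathbb Z/L\mathbb Z)^2}$. For an edge $e=\{v,w\}$ put $x_e=x_vx_w$. The energy is $h(x)=-\sum_ex_e$ and the magnetization is $m(x)=\sum_vx_v$. We fix $\beta_0>\beta_c=\frac12\log(1+\sqrt2)$.

**Assumptions.** A *tuning* is any choice of parameters, possibly depending on $L$, that satisfies the following conditions.

- **A.** $K\ge0$, $\beta_0>\dots>\beta_K\ge0$ and $H_0\le-2L^2$. Each $\pi_i$ is either the truncated distribution of Section 1 or $\mu_{\beta_i}$. In both cases $\pi_0=\mu_{\beta_0}$. Empty rings are allowed.
- **B.** The local move $P_i$ consists of $L^2$ updates. Each update picks a site and a spin value uniformly at random and applies the Metropolis rule for $\pi_i$.
- **C.** $0<p<1$. In its step from time $t$ to $t+1$, chain $X^i$ draws from the samples $X^{i+1}_s$, $N_0<s\le t+N$, where $0\le N_0<N<\infty$. It stays put if none of them lies in its ring. The initial states are arbitrary.

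**Definition 2.1.** Let $\sigma^2$ be the variance of the normal limit of $n^{-1/2}\sum_{t\le n}m(X^0_t)$, which exists by Lemma 3.2. The *integrated correlation time* is $\tau=\sigma^2/(2\pi_0(m^2))$.

For a Markov chain this is the usual sum of autocorrelations, with weight $1/2$ at lag zero. Since $L^2\le\pi_0(m^2)\le L^4$, we have $\log\tau=\log\sigma^2+O(\log L)$.

Write $\mu(g;A)=\mu(g1_A)$, $\langle f,g\rangle_i=\pi_i(fg)$, $\mathcal E_i(f,g)=\langle f,(I-P_i)g\rangle_i$ and $\mathcal E_i(g)=\mathcal E_i(g,g)$. Define

$$\mathcal D_\mu(g)=\sum\min(\mu(x),\mu(y))\,(g(x)-g(y))^2,$$

where the sum is over unordered pairs that differ in one spin, and put $\mathcal D_\beta=\mathcal D_{\mu_\beta}$. A single update has spectrum in $[0,1]$ and Dirichlet form $\mathcal D_{\pi_i}/(2L^2)$. Hence

$$\mathcal D_{\pi_i}(g)/(2L^2)\le\mathcal E_i(g)\le\mathcal D_{\pi_i}(g).\tag{2.1}$$

Let $Q_i$ be the jump kernel obtained when the empirical distribution of $X^{i+1}$ is replaced by $\pi_{i+1}$. Put $S_i=(1-p)P_i+pQ_i$ for $i<K$, and $S_K=P_K$. On each ring $Q_i$ is an independence sampler, so it is reversible and positive semidefinite. The same therefore holds for $S_i$.

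Constants $c,C>0$ may change from line to line. They depend on $\beta_0$ and on quantities explicitly fixed in a statement, but not otherwise on the tuning. We write $\asymp$ for equality up to such constants. Throughout, $L$ is large and inverse temperatures are at most $\beta_0+2$.

We use the coupling of the Ising model with the random-cluster (FK) model, planar duality and the FKG inequality (Grimmett, 2006), together with four known facts.

**I1. Exact solution** (Kaufman, 1949; McCoy and Wu, 1973). Let $F(s,t)=\cosh^22\beta-\sinh2\beta\,(\cos s+\cos t)$. For $\beta>0$,

$$Z(\beta)=2^{L^2-1}(Z_{11}+Z_{10}+Z_{01}\pm Z_{00}),\qquad Z_{ab}=\prod_{j,k=1}^LF\Big(\frac{(2j+a)\pi}L,\frac{(2k+b)\pi}L\Big)^{1/2},$$

where the sign is that of $\beta-\beta_c$. Onsager's pressure is $\psi(\beta)=\log2+\frac1{8\pi^2}\iint_{[-\pi,\pi]^2}\log F$. It is even, continuously differentiable, and smooth except at $\pm\beta_c$. For $\beta\ge0$,

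$$c\le\psi''(\beta)\le C(1+|\log|\beta-\beta_c||).$$

The infinite-volume mean of $x_e$ is $\psi'(\beta)/2$.

**I2. Griffiths inequalities** (Ginibre, 1970). Let $\langle x_e\rangle^+_r$ and $\langle x_e\rangle^0_r$ be the means at $\beta$ in the box of radius $r$ about an endpoint of $e$, with plus and free boundary conditions. The means on the torus and in infinite volume lie between them. For any boundary spins and any couplings in $[0,\beta]$, the mean of $x_e$ in the box is at most $\langle x_e\rangle^+_r$.

**I3. Exponential decay.** Let $\beta=\beta_c+\delta$ with $\delta>0$. In a box of radius $r$ with any FK boundary condition, a dual-open path joins a given face near the center to the boundary with probability at most $Cre^{-\delta r}$. Indeed, at the dual value $\beta^*<\beta_c$ the two-point function is at most $\exp(-2(\beta-\beta^*)|v|_\infty)$, by supermultiplicativity and the exact correlation length (Beffara and Duminil-Copin, 2012, Theorem 2). The Simon–Lieb inequality (Lieb, 1980) then gives the bound. Coupling the free and wired measures inside the outermost open circuit of the free one yields

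$$\langle x_e\rangle^+_r-\langle x_e\rangle^0_r\le Cre^{-\delta r}.$$

**I4. Near-critical crossings** (Duminil-Copin, Garban, and Pete, 2014, Theorem 1.3). Consider a rectangle with one side $n$ and bounded aspect ratio, and suppose that $n|\beta-\beta_c|$ is bounded. Then its FK crossing probabilities are bounded away from $0$ and $1$, uniformly in the boundary condition.

## 3 Efficiency of the EE Sampler

Our main result is the following.

**Theorem 3.1.** *Fix $\beta_0>\beta_c$ and let $\ell=\int_{\beta_c}^{\beta_0}\sqrt{\psi''(\beta)}\,d\beta$. Under Assumptions (A)–(C), the following hold as $L\to\infty$.*

*(i) Uniformly over all tunings,*
$$\log\tau\ge\big(\tfrac12-o(1)\big)(3\log2)^{2/3}(\ell L)^{2/3}.$$

*(ii) There is a tuning for which*
$$\log\tau\le CL^{2/3}\log L.$$
*It has $K=\lceil L^{2/3}\rceil$, equally spaced $\beta_i$, a single nonempty ring, and $\log(1/p)\asymp L^{2/3}\log L$.*

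*(iii) Fix $A>0$. Then $\log\tau\ge cL$ whenever $K\le A\sqrt L$. The same holds whenever the targets are untruncated and $\beta_i-\beta_{i+1}\le A/L$ for all $i<K$.*

The lower bounds do not charge for the auxiliary chains. The upper bound remains true if they are charged for.

We first compute $\sigma^2$ and collect estimates on the energy. We then bound $\sigma^2$ from below with a test function, and from above by comparing successive chains.

### 3.1 The asymptotic variance

For use in Section 4, we let the sample $X^{i+1}_s$ be drawn with weight $s^\gamma$, where $\gamma\ge0$. The EE sampler is the case $\gamma=0$.

Put $f_0=m$ and define recursively

$$(I-S_i)u_i=f_i,\qquad\pi_i(u_i)=0,\qquad f_{i+1}=p\,\frac{\pi_i}{\pi_{i+1}}(I-Q_i)u_i.\tag{3.1}$$

This is possible because $\pi_{i+1}(f_{i+1};D)=0$ for every ring $D$. Let $R_i=\langle f_i,u_i\rangle_i$.

**Lemma 3.2.** *The sum $n^{-1/2}\sum_{t\le n}m(X^0_t)$ has a centered normal limit with variance*

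$$\sigma^2=\sum_{i=0}^K\kappa_i\langle u_i,(I-S_i^2)u_i\rangle_i.$$

*Here $\kappa_i=\binom{2i}{i}$ if $\gamma=0$, and $0<\kappa_i\le e^{i/\gamma}$ if $\gamma>0$. In particular,*

$$\sum_i\kappa_iR_i\le\sigma^2\le2\sum_i\kappa_iR_i.\tag{3.2}$$

PROOF: In this proof $L$ and the tuning are fixed, and implied constants may depend on them. Let $\nu^i_t$ be the weighted empirical distribution of $X^i_1,\dots,X^i_t$, and put $\epsilon^i_t=\nu^i_t-\pi_i$. Then $\epsilon^i_{t+1}-\epsilon^i_t=O(1/t)$.

Given the higher chains, $X^i$ is a Markov chain with kernels $\mathcal K^i_t$. The kernel is a bounded function $S_i[\nu]$ of the empirical distribution $\nu$ in use, and this function is smooth near $\pi_{i+1}$. So for $i<K$,

$$\mathcal K^i_t=S_i+(\text{a linear function of }\epsilon^{i+1}_t)+O(|\epsilon^{i+1}_t|^2+1/t).\tag{3.3}$$

If $\varphi=(I-S_i)u$, then

$$\sum_{t=r+1}^{r+k}\varphi(X^i_t)=\sum_{t=r+1}^{r+k}\xi^i_t+\sum_{t=r+1}^{r+k}(\mathcal K^i_t-S_i)u(X^i_t)+O(1),\tag{3.4}$$

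where $\xi^i_t=u(X^i_{t+1})-\mathcal K^i_tu(X^i_t)$ are bounded martingale differences. Suppose that $i=K$ or that $\|\epsilon^{i+1}_t\|_2=O(t^{-1/2})$. Then the sum (3.4) has $L^2$ norm $O(\sqrt k)$, uniformly in $r$. Summation by parts gives $\|\epsilon^i_t\|_2=O(t^{-1/2})$. By downward induction both estimates hold for every $i$.

Now take $u=u_i$. Detailed balance gives, for $\nu$ near $\pi_{i+1}$,

$$\pi_i\big((S_i[\nu]-S_i)u_i\big)=\sum_D\frac{\pi_{i+1}(D)}{\nu(D)}\,\nu(f_{i+1};D)=\nu(f_{i+1})+O(|\nu-\pi_{i+1}|^2).$$

Thus the linear term of (3.3) contributes $\sum_t\sum_y\epsilon^{i+1}_t(y)d_y(X^i_t)$ to (3.4), for some functions $d_y$ with $\pi_i(d_y)=f_{i+1}(y)$.

We may replace each $d_y$ by its mean. To see this, cut $[1,n]$ into blocks of length $k=\lfloor n^{1/4}\rfloor$. Freezing $\epsilon^{i+1}_t$ on each block costs $O(k\log n)$. By the two estimates above, the centered $d_y$ then contribute $O(\sum_{j\le n/k}\sqrt k\,(jk)^{-1/2})=O(\sqrt{n/k})$ in $L^1$. Hence, in $L^1$,

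$$\sum_{t\le n}f_i(X^i_t)=\sum_{t\le n}\xi^i_t+\sum_{t\le n}\nu^{i+1}_t(f_{i+1})+o(\sqrt n),$$

with the second sum absent for $i=K$. If a sequence has partial sums $o(\sqrt n)$ in $L^1$, so does the sequence of its weighted running means. We can therefore iterate, and obtain

$$\sum_{t\le n}m(X^0_t)=\sum_{i=0}^K\sum_{t\le n}w_i(t,n)\,\xi^i_t+o(\sqrt n),$$

where $w_0=1$ and $w_{i+1}(s,n)=\sum_{t=s}^nw_i(t,n)\,s^\gamma/\sum_{r\le t}r^\gamma$.

By induction, $w_i(t,n)=O((1+\log(n/t))^i)$ and $w_i(\lceil zn\rceil,n)\to\bar w_i(z)$ locally uniformly on $(0,1]$, where

$$\bar w_0=1,\qquad\bar w_{i+1}(z)=(\gamma+1)\int_z^1\bar w_i(z/y)\,y^{\gamma-1}dy.$$

Put $\kappa_i=\int_0^1\bar w_i^2$. For $\gamma=0$ we get $\bar w_i(z)=\log^i(1/z)/i!$ and $\kappa_i=\binom{2i}{i}$. In general, Minkowski's inequality gives $\kappa_{i+1}^{1/2}\le\frac{\gamma+1}{\gamma+1/2}\kappa_i^{1/2}$.

List the $\xi^i_t$ chain by chain, starting with $i=K$. They form a single martingale difference array. The conditional variance of $\xi^i_t$ is $(S_i(u_i^2)-(S_iu_i)^2)(X^i_t)+o(1)$ in $L^1$. By (3.4), its averages over time intervals of length proportional to $n$ converge to $\langle u_i,(I-S_i^2)u_i\rangle_i$. The martingale central limit theorem now gives the limit. Finally, (3.2) follows from $0\le S_i\le I$. ∎

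In the rest of Section 3, $\gamma=0$. The next lemma extends the variational bound for reversible chains. Its right side involves only the local Dirichlet forms.

**Lemma 3.3.** *For every function $g$, $\ \pi_0(mg)^2\le\sigma^2\sum_i\mathcal E_i(g)/\kappa_i$.*

PROOF: By (3.1), $\langle f_K,g\rangle_K=\mathcal E_K(u_K,g)$, and for $i<K$,

$$\langle f_i,g\rangle_i=(1-p)\mathcal E_i(u_i,g)+\langle f_{i+1},g\rangle_{i+1}.$$

Also $\mathcal E_K(u_K)=R_K$ and $(1-p)\mathcal E_i(u_i)\le R_i$. Summing over $i$ gives $|\pi_0(mg)|\le\sum_i(R_i\mathcal E_i(g))^{1/2}$. Apply the Cauchy–Schwarz inequality and (3.2). ∎

### 3.2 The distribution of the energy

Define

$$\bar h(\alpha)=-L^2\psi'(\alpha),\qquad J(\beta,\alpha)=L^2\big[\psi(\beta)-\psi(\alpha)-(\beta-\alpha)\psi'(\alpha)\big].$$

By I1, $J(\beta,\alpha)\ge cL^2(\beta-\alpha)^2$. If $|\beta-\alpha|=\lambda\le1$, then also

$$|\bar h(\beta)-\bar h(\alpha)|\le CL^2\lambda\log(2/\lambda),\qquad J(\beta,\alpha)\le CL^2\lambda^2\log(2/\lambda).\tag{3.5}$$

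**Lemma 3.4.** *(a) $Z(\beta)\asymp\exp(L^2\psi(\beta))$. Consequently,*

$$\mu_\beta(x)/\mu_\alpha(x)\asymp\exp\{-J(\beta,\alpha)-(\beta-\alpha)(h(x)-\bar h(\alpha))\}.\tag{3.6}$$

*(b) For $0\le\alpha\le\beta_0$, $\ \mu_\alpha(|h-\bar h(\alpha)|\le8)\ge L^{-C}$.*

*(c) For each $i$ there is $\tilde\beta_i\in[0,\beta_i]$ with $\pi_i\le L^C\mu_{\tilde\beta_i}$. For an untruncated target we take $\tilde\beta_i=\beta_i$.*

PROOF: (a) Both sides are even in $\beta$, so let $\beta>0$. For $\eta>0$ and $a\in\{0,1\}$,

$$\sum_{j=1}^L\log\Big(\cosh\eta-\cos\frac{(2j+a)\pi}L\Big)=\frac L{2\pi}\int_{-\pi}^\pi\log(\cosh\eta-\cos s)\,ds+2\log\big(1-(-1)^ae^{-L\eta}\big).$$

We have $F(s,t)=\sinh2\beta\,(\cosh\eta(t)-\cos s)$ with $\cosh\eta(t)\ge2-\cos t$. Thus $\eta(t)\ge|t|/2$ on $[-\pi,\pi]$.

Applying the identity in the first variable shows that $Z_{00}\le Z_{10}$. Applying it in both variables shows that $\log Z_{ab}-L^2(\psi-\log2)$ equals

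$$\sum_{k=1}^L\log\big(1-(-1)^ae^{-L\eta((2k+b)\pi/L)}\big)+\frac L{2\pi}\int_{-\pi}^\pi\log\big(1-(-1)^be^{-L\eta(s)}\big)ds.$$

This is at most $C$, and it is nonnegative when $a=b=1$. The claim follows from I1.

(b) Use (3.5) and (3.6) with $\beta=\alpha\pm1/(L\sqrt{\log L})$. This bounds an exponential moment and gives $\mu_\alpha(|h-\bar h(\alpha)|)\le CL\sqrt{\log L}$.

Fix $cL^2$ sites at mutual distance at least $3$. Let $U$ consist of those whose four neighbors agree. Each site belongs to $U$ with probability at least $c$, whatever the spins outside its neighborhood. So $|U|\ge cL^2$ with probability tending to one.

Given $U$ and the spins off $U$, the energy is a constant plus $8$ times a binomial variable with parameters $|U|$ and $1/(1+e^{8\alpha})$. With probability at least $3/4$, its conditional mean is within $CL\sqrt{\log L}$ of $\bar h(\alpha)$. When both events occur, Stirling's formula gives $\{|h-\bar h(\alpha)|\le8\}$ conditional probability at least $L^{-C}$.

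(c) Let $\pi_i$ be truncated. Take $\tilde\beta_i=\beta_i$ if $H_i\le\bar h(\beta_i)$, and $\tilde\beta_i=0$ if $H_i\ge\bar h(0)$. Otherwise solve $\bar h(\tilde\beta_i)=H_i$. Then $\pi_i\propto\mu_{\tilde\beta_i}e^{-G(h)}$, where

$$G(t)=(\beta_i-\tilde\beta_i)(t-H_i)_++\tilde\beta_i(H_i-t)_+.$$

The function $G$ is nonnegative and $\beta_0$-Lipschitz, and it vanishes at $\bar h(\tilde\beta_i)$. By (b), the normalizing constant is at least $L^{-C}$. ∎

### 3.3 A bottleneck at each energy

The weights of the two phases must be passed from the hot chains to the cold ones through every intermediate energy. The next lemma gives the cost of doing so at one energy.

**Lemma 3.5.** *Fix $\varepsilon>0$. For every tuning and every $\alpha\in[\beta_c+2\varepsilon,\beta_0-\varepsilon]$,*

$$\log\tau\ge\min\Big\{cL,\ \min_{0\le i\le K}\big[i\log4+J(\tilde\beta_i,\alpha)\big]\Big\}-C\log L.$$

PROOF: Fix a square of side $L/2$. Let $\chi(x)=1$ if the plus spins cross it both horizontally and vertically, $\chi(x)=-1$ if the minus spins do, and $\chi(x)=0$ otherwise.

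Let $\mathcal G$ be the FK event that the square has open crossings in both directions, even after the edges at any one site are closed. If $\mathcal G$ fails, there is a dual-open path of diameter at least $L/5$. By I3, this has probability at most $e^{-cL}$, uniformly in $\beta\ge\beta_c+\varepsilon$.

On $\mathcal G$, no single spin flip changes $\chi$. Moreover, $\chi$ is then the sign of the FK cluster containing the crossings, which has at least $L/2$ sites. Cluster signs are independent and uniform, so $\pi_0(m\chi)\ge L/3$.

Take $g=\chi\,1\{h\le\bar h(\alpha)\}$. By (3.6),

$$\pi_0(h>\bar h(\alpha))\le Ce^{-J(\beta_0,\alpha)}\le Ce^{-cL^2}.$$

Hence $\pi_0(mg)\ge1$. We claim that for all $\beta\in[0,\beta_0]$,

$$\mathcal D_\beta(g)\le CL^2\big(e^{-J(\beta,\alpha)}+e^{-cL}\big).$$

A flip that changes $g$ either changes $\chi$ or starts in $\{|h-\bar h(\alpha)|\le8\}$. The latter set has probability at most $Ce^{-J(\beta,\alpha)}$ by (3.6). This proves the claim for $\beta\ge\beta_c+\varepsilon$. For smaller $\beta$, use that such a flip has an endpoint in $\{h\le\bar h(\alpha)\}$. Since $\beta<\alpha$, (3.6) gives the same bound for that set.

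By (2.1) and Lemma 3.4(c), $\mathcal E_i(g)\le L^C\mathcal D_{\tilde\beta_i}(g)$. Insert this in Lemma 3.3 and use $\kappa_i\ge4^i/(2i+1)$. The terms with $i>L$ are exponentially small, so

$$\sigma^{-2}\le L^C\Big(e^{-cL}+\max_i4^{-i}e^{-J(\tilde\beta_i,\alpha)}\Big).\qquad∎$$

### 3.4 Properties of the local moves

**Lemma 3.6.** *Let $\beta=\beta_c+\delta$ with $\delta>0$. Let $\mu$ be the Ising distribution on a rectangle with longer side $r$, aspect ratio at most $3$ and arbitrary boundary spins, or on the torus with $r=L$. Then for every $u$,*

$$\mathrm{Var}_\mu(u)\le Cr^Ce^{C\delta r}\,\mathcal D_\mu(u).$$

PROOF: We adapt the argument of Lubetzky and Sly (2012) for $\delta=0$. Cover the domain by two blocks $B_1,B_2$, each spanning two thirds of its longer direction. A rectangle is covered by two rectangles of aspect ratio at most $3$. The torus is covered by two cylinders, and each cylinder by two squares. For large $r$, the overlap consists of one or two strips of width at least $r/7$. These separate $B_1\setminus B_2$ from $U=B_2\setminus B_1$.

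Let $\omega$ be a wired FK configuration on the edges meeting $B_1$. Apply I4 to the dual model in $O(1+\delta r)$ overlapping rectangles with sides of order $\min(r,1/\delta)$, placed along the strips. By the FKG inequality, with probability at least $q=ce^{-C\delta r}$ no open path through $B_1$ joins $U$ to $B_1\setminus B_2$.

Take two spin configurations outside $B_1$ that differ only on $U$. The FK configuration belonging to either one has the law of $\omega$ conditioned on a decreasing event, namely that no boundary spins of opposite signs are joined. Explore, edge by edge, the set of sites of $B_1$ that $\omega$ joins to $U$ through $B_1$. Couple the three configurations so that the two conditioned ones stay below $\omega$.

When the exploration stops, every edge from $U$ or an explored site to the rest of $B_1$ is closed in all three configurations. The spins on the rest of $B_1$ then have the same conditional law in both systems, and we take them equal. So the two systems agree on $B_1\setminus B_2$ with probability at least $q$.

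It follows that the chain which resamples a uniformly chosen block can be made to coalesce in two steps with probability at least $q/4$. Its spectral gap is at least $q/8$, that is,

$$\mathrm{Var}_\mu(u)\le\frac4q\,\mu\big(\mathrm{Var}_{B_1}u+\mathrm{Var}_{B_2}u\big),$$

where $\mathrm{Var}_B$ is the variance given the spins outside $B$. The best constant for the domain is therefore at most $8/q$ times the worst constant for its blocks. Iterate until the blocks have bounded size. The sizes decrease geometrically, so the factors $8/q$ multiply to at most $Cr^Ce^{C\delta r}$. ∎

Put $\beta_*=\beta_c+100(\log L)/L$. The following lemma is the main step of the upper bound. The left side of (3.7) is the derivative of $\mu_\alpha(v^2)$ in $\alpha$. So (3.7) says that a function which relaxes slowly cannot lose much of its norm under heating.

**Lemma 3.7.** *Let $\alpha\in[\beta_*,\beta_0+1]$. Then $|\mu_\alpha(h)-\bar h(\alpha)|\le1$, and every function $v$ satisfies*

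$$\mu_\alpha\big((\mu_\alpha(h)-h)\,v^2\big)\le\mu_\alpha(v^2)+L^C\mathcal D_\alpha(v).\tag{3.7}$$

*Moreover, for $0<\lambda\le1$ and $w>0$,*

$$\mu_\alpha\big(v^2;\,h\le\bar h(\alpha)-w\big)\le Ce^{-\lambda w/4+CL^2\lambda^2\log(2/\lambda)}\mu_\alpha(v^2)+L^C\mathcal D_\alpha(v).\tag{3.8}$$

PROOF: Let $r=\lceil4\log L/(\alpha-\beta_c)\rceil$, so that $r\le L/25+1$. Divide each coordinate circle into an even number of intervals with lengths between $3r$ and $6r$. Color the resulting cells with four colors according to the parities of their two indices. Enlarge every cell by $r+1$ on all sides. Enlarged cells of the same color are disjoint and nonadjacent.

Let $E_j$ be the conditional expectation under $\mu_\alpha$ given the spins outside the enlarged cells of color $j$. These cells are conditionally independent. Lemma 3.6 and the tensorization of variance give

$$\|v-E_jv\|^2\le L^C\mathcal D_\alpha(v),\tag{3.9}$$

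where the norm is that of $L^2(\mu_\alpha)$.

Give each edge the color of the cell containing its left or lower endpoint. Let $Y_j$ be the sum of $x_e$ over the $n_j$ edges of color $j$, so that $h=-\sum_jY_j$. By our choice of $r$, the error in I3 is $O(L^{-3})$. Hence I2 gives

$$|\mu_\alpha(Y_j)-n_j\psi'(\alpha)/2|\le\tfrac1{16},\qquad E_jY_j\le n_j\psi'(\alpha)/2+\tfrac1{16}.$$

The first bound proves the statement about $\mu_\alpha(h)$. Together they show that $\tilde Y_j=Y_j-\mu_\alpha(Y_j)$ satisfies $E_j\tilde Y_j\le1/8$ in every configuration. Since $|\tilde Y_j|\le4L^2$,

$$\begin{aligned}\mu_\alpha(\tilde Y_jv^2)&=\mu_\alpha\big(\tilde Y_j(E_jv)^2\big)+\mu_\alpha\big(\tilde Y_j(v-E_jv)(v+E_jv)\big)\\&\le\tfrac18\|v\|^2+8L^2\|v\|\,\|v-E_jv\|\\&\le\tfrac14\|v\|^2+L^C\mathcal D_\alpha(v).\end{aligned}$$

Summing over $j$ proves (3.7).

If $h\le\bar h(\alpha)-w$, then one of the four events $G_j=\{Y_j\ge n_j\psi'(\alpha)/2+w/4\}$ occurs. By convexity, $\lambda^{-1}\log E_je^{\lambda Y_j}$ is at most the conditional mean of $Y_j$ after the couplings of color $j$ are raised to $\alpha+\lambda$. By I2 and I3, that mean is at most $n_j\psi'(\alpha+\lambda)/2+1$. Markov's inequality and (3.5) give

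$$E_j1_{G_j}\le Ce^{-\lambda w/4+CL^2\lambda^2\log(2/\lambda)}.$$

Now (3.8) follows from (3.9) and

$$\mu_\alpha(v^2;G_j)\le2\mu_\alpha\big((E_jv)^2E_j1_{G_j}\big)+2\|v-E_jv\|^2.\qquad∎$$

### 3.5 Comparison of successive chains

From now on the upper bounds use

$$H_K\le-2L^2,\qquad\beta_i=\beta_0-i\Delta,\qquad\Delta=(\beta_0-\beta_*)/K.\tag{3.10}$$

There is then one nonempty ring, and $\pi_i=\mu_{\beta_i}$. Define $a_i,b_i:\mathcal X\to(0,1]$ by

$$\pi_i(x)a_i(x)=\pi_{i+1}(x)b_i(x)=\sum_y\min\{\pi_i(x)\pi_{i+1}(y),\,\pi_i(y)\pi_{i+1}(x)\}.\tag{3.11}$$

Thus $a_i(x)$ is the probability that $Q_i$ accepts a jump from $x$. It is a nondecreasing function of $h(x)$.

All the functions $f_i$ and $u_i$ are odd under $x\mapsto-x$. An accepted jump lands at $y$ and at $-y$ with equal probability, so $Q_iu_i=(1-a_i)u_i$. Hence for $i<K$,

$$f_{i+1}=p\,b_iu_i,\qquad R_i=(1-p)\mathcal E_i(u_i)+p\,\pi_i(a_iu_i^2).\tag{3.12}$$

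Since $R_i=p\,\pi_i(b_{i-1}u_{i-1}u_i)$, the Cauchy–Schwarz inequality and (3.11) give

$$R_i^2\le R_{i-1}\cdot p\,\pi_i(b_{i-1}u_i^2),\qquad1\le i\le K.\tag{3.13}$$

At the top of the ladder, Lemma 3.6 on the torus and (2.1) give $\pi_K(u_K^2)\le L^CR_K$. Therefore

$$R_K\le L^CR_{K-1}.\tag{3.14}$$

Let $\theta_i=\beta_i-\Delta/2$ and $q_i=Z(\theta_i)^2/(Z(\beta_i)Z(\beta_{i+1}))$. Then $q_i\le1$, and (3.11) can be written

$$\pi_i(x)a_i(x)=q_i\,\mu_{\theta_i}(x)\sum_y\mu_{\theta_i}(y)\,e^{-\Delta|h(x)-h(y)|/2}.\tag{3.15}$$

The $q_i$ are very small on the ladder of Theorem 3.1(ii). The next lemma shows that only their ratios enter from one chain to the next.

**Lemma 3.8.** *Take $K=\lceil L^{2/3}\rceil$ in (3.10). Let $W=C_1L^{2/3}\log L$, with $C_1$ a sufficiently large constant, and let $p=e^{-W/2}$. Then for $i<K$ we have $q_i\ge e^{-W/2}$ and*

$$p\,\pi_i(u_i^2)\le L^CR_i/q_i.$$

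*For $1\le i<K$ we also have*

$$p\,\pi_i(b_{i-1}u_i^2)\le L^C(q_{i-1}/q_i)R_i.$$

PROOF: Write $\beta=\beta_i$, $\theta=\theta_i$, $u=u_i$ and $w=W/\Delta$. Note that $L^2\Delta^2\log(2/\Delta)\asymp L^{2/3}\log L$. For large $C_1$, Lemma 3.4(a) and (3.5) therefore give $q_j\ge e^{-W/2}$ for all $j<K$, and $\bar h(\theta)-\bar h(\beta)\le w$.

We cover $\mathcal X$ by three sets:

$$\mathcal X_-=\{h\le\bar h(\beta)-w+8\},\qquad\mathcal X_+=\{h\ge\bar h(\theta)-12\},$$

$$\mathcal X_0=\{\bar h(\beta)-w\le h\le\bar h(\theta)-3\}.$$

On each set we bound $u^2$ in terms of

$$\Phi=\pi_i(a_iu^2)/q_i+e^{W/2}\mathcal D_\beta(u)+e^{-W}\mu_\beta(u^2).$$

Below, $\alpha$ ranges over $[\theta,\beta+\Delta/2]$.

*Low energies.* Apply (3.8) at $\beta$ with $\lambda=12\Delta$. For large $C_1$,

$$\mu_\beta(u^2;\mathcal X_-)\le Ce^{-2W}\mu_\beta(u^2)+L^C\mathcal D_\beta(u)\le L^Ce^{-W/2}\Phi.\tag{3.16}$$

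*High energies.* On the layer $\{|h-\bar h(\theta)|\le12\}$, (3.15) and Lemma 3.4(b) give $\pi_ia_i\ge L^{-C}q_i\mu_\theta$. On the same layer, (3.6) gives $\mu_\alpha\le C\mu_\theta$. Hence

$$\mu_\alpha\le L^C\pi_ia_i/q_i\tag{3.17}$$

on the layer, which is nonempty. If $\alpha\ge\beta$, then $\mu_\alpha/\pi_i$ is nonincreasing in $h$, while $a_i$ is nondecreasing. So (3.17) extends to $\mathcal X_+$, and

$$\mu_\alpha(u^2;\mathcal X_+)\le L^C\Phi\qquad(\alpha\ge\beta).\tag{3.18}$$

*Intermediate energies.* Let $v=u1_{\mathcal X_0}$. By (3.6), $\mu_\alpha\le Ce^{W/2}\mu_\beta$ on $\mathcal X_0$. Flips within $\mathcal X_0$ therefore contribute at most $Ce^{W/2}\mathcal D_\beta(u)$ to $\mathcal D_\alpha(v)$. A flip changes $h$ by at most $8$, so a flip out of $\mathcal X_0$ starts in $\mathcal X_-$ or in the layer. Using (3.16) and (3.17) for these flips, we find

$$\mathcal D_\alpha(v)\le L^C\Phi.$$

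On $\mathcal X_0$ we have $\mu_\theta(h)-h\ge2$. So (3.7) at $\alpha=\theta$ gives $\mu_\theta(v^2)\le L^C\Phi$. For all $\alpha$ in our range, (3.7) gives

$$\frac d{d\alpha}\mu_\alpha(v^2)\le\mu_\alpha(v^2)+L^C\Phi.$$

Integrating from $\theta$, we obtain

$$\mu_\alpha(u^2;\mathcal X_0)\le L^C\Phi.\tag{3.19}$$

Adding (3.16), (3.18) and (3.19) at $\alpha=\beta$ gives $\pi_i(u^2)\le L^C\Phi$. The last term of $\Phi$ is thus at most $\Phi/2$. By (2.1), (3.12) and the choice of $p$,

$$p\,\Phi\le2\big(p\,\pi_i(a_iu^2)/q_i+\mathcal D_\beta(u)\big)\le L^CR_i/q_i.$$

This proves the first inequality.

For the second, use $b_{i-1}\le1$ and (3.16) on $\mathcal X_-$. Elsewhere use $\pi_ib_{i-1}\le q_{i-1}\mu_{\beta+\Delta/2}$, which follows from (3.15), together with (3.18) and (3.19). The result is

$$\pi_i(b_{i-1}u^2)\le L^C(e^{-W/2}+q_{i-1})\Phi\le2L^Cq_{i-1}\Phi.\qquad∎$$

We can now prove the main theorem.

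PROOF of Theorem 3.1: Fix a small $\varepsilon>0$. Let $V=\log\tau+C\log L$, with $c$ and $C$ as in Lemma 3.5. If $V\ge cL$, then (i) and (iii) hold. Otherwise, for each $\alpha\in[\beta_c+2\varepsilon,\beta_0-\varepsilon]$ there is an $i$ with

$$i\log4+J(\tilde\beta_i,\alpha)\le V.\tag{3.20}$$

This forces $|\tilde\beta_i-\alpha|=O(L^{-1/2})$. Introduce the distance $d(\alpha,\beta)=|\int_\alpha^\beta\sqrt{\psi''}|$. Since $\psi''$ is positive and continuous on $[\beta_c+\varepsilon,\beta_0]$, we have uniformly

$$J(\tilde\beta_i,\alpha)=(\tfrac12+o(1))L^2d(\tilde\beta_i,\alpha)^2.$$

So the set of $\alpha$ satisfying (3.20) for a given $i$ has $d$-length at most $(2+o(1))\sqrt{2(V-i\log4)_+}/L$. These sets cover $[\beta_c+2\varepsilon,\beta_0-\varepsilon]$, whose $d$-length we call $\ell_\varepsilon$. Hence

$$(1-o(1))\,\ell_\varepsilon L\le2\sum_{i=0}^K\sqrt{2(V-i\log4)_+}\le\frac{(2V)^{3/2}}{3\log2}+2\sqrt{2V}.$$

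Since $\ell_\varepsilon\to\ell$ as $\varepsilon\to0$, this proves (i).

The first inequality in this display also gives $V\ge cL^2/(K+1)^2$, which proves the first case of (iii). In the second case, take $\alpha=\beta_c+2\varepsilon$ in (3.20). Then $\beta_i\le\alpha+o(1)$, so $i\ge cL/A$ and $V\ge cL$.

For (ii), take the tuning of Lemma 3.8. That lemma and (3.13) give

$$q_iR_i\le L^Cq_{i-1}R_{i-1},\qquad1\le i<K.$$

Also $R_0^2\le L^4\pi_0(u_0^2)\le L^CR_0/(pq_0)$. Hence for $i<K$,

$$R_i\le L^{C(i+1)}/(pq_i)\le L^{C(i+1)}e^W.$$

By (3.2) and (3.14),

$$\sigma^2\le2\sum_{i=0}^K4^iR_i\le\exp(CL^{2/3}\log L).\qquad∎$$

## 4 The EE Sampler with Fading Memory

The lower bound rests on the growth of $\kappa_i$, which comes from the repeated use of early samples. Discounting early history is a familiar device in adaptive simulation (see, for example, Predescu et al., 2021). Here it changes the order of $\tau$ from stretched exponential to polynomial.

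**Theorem 4.1.** *Fix $\beta_0>\beta_c$ and $0<p<1$. Use the ladder (3.10) with $K=L^k$, and draw the sample $X^{i+1}_s$ with weight $s^K$. If $k$ is a sufficiently large fixed integer, then $\tau\le L^{k+C}$ for all large $L$. The total cost $(K+1)\tau$ is therefore polynomial in $L$.*

PROOF: Let $k\ge4$, so that $\Delta L^4\le C$. By (3.11),

$$a_i(x)=\sum_y\pi_{i+1}(y)\,e^{-\Delta(h(y)-h(x))_+},\qquad b_{i-1}(x)=\sum_y\pi_{i-1}(y)\,e^{-\Delta(h(x)-h(y))_+}.$$

In particular $a_i\ge1/2$. Since $\pi_{i\pm1}/\pi_i=1+O(\Delta L^2)$, expanding the exponentials gives

$$b_{i-1}-a_i=\Delta(\pi_i(h)-h)+O(\Delta^2L^4).$$

By (3.7) and (2.1), for $1\le i<K$,

$$\pi_i(b_{i-1}u_i^2)\le(1+C\Delta)\,\pi_i(a_iu_i^2)+\Delta L^C\mathcal E_i(u_i),$$

where $C$ does not depend on $k$. Choose $k$ so large that $\Delta L^C\le1-p$ for large $L$. Then (3.12) and (3.13) give $R_i\le(1+C\Delta)R_{i-1}$. Hence $R_i\le CR_0$ for $i<K$, and $R_K\le L^CR_0$ by (3.14). Moreover,

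$$R_0^2\le\pi_0(m^2)\,\pi_0(u_0^2)\le2\pi_0(m^2)R_0/p.\tag{4.1}$$

With $\gamma=K$, Lemma 3.2 gives $\kappa_i\le e$ for all $i\le K$. The theorem follows from (3.2). ∎

**Remark.** On the same ladder, the EE sampler itself has $\tau\ge e^{cL}$ by Theorem 3.1(iii). Yet (4.1) shows that its limiting kernel $S_0$ has correlation time at most $2/p$ for the magnetization. In a long run, autocorrelations at fixed lags reflect only $S_0$. Summing them over a fixed window can therefore understate $\tau$ by a factor exponential in $L$. This is why Definition 2.1 uses the variance, and not the windowed sum of Hua and Kou (2011).

## 5 Conclusion

For the two-dimensional Ising model below the critical temperature, the best correlation time of the magnetization that the EE sampler can attain with Metropolis moves is $\exp(L^{2/3+o(1)})$. This improves on the Metropolis algorithm, but no tuning makes it polynomial. It is attained with about $L^{2/3}$ chains, spaced much more widely than is usual in parallel tempering. With fading memory, polynomial efficiency is possible.

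These results concern the variance in the limit of a long run. They do not bound the error of a run of prescribed length, which also depends on the head start $N$ of each chain, and they do not cover a target at the critical point. Our bounds on the optimal $\log\tau$ differ by a factor of order $\log L$, which comes mainly from the polynomial loss per chain in Lemma 3.8. We expect the true order to be $L^{2/3}$. Proving this and finding the constant remain open.
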